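# Consistent and Globally Stable Learning of Littlestone Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that every class of Littlestone dimension $d$ has a learner that never makes a training error and that, for every sample size and every realizable distribution, outputs one particular hypothesis with probability $2^{-O(d)}$. The learner returns the first consistent hypothesis in a fixed order. The exponent is optimal up to a constant factor.

Bun, Livni and Moran (FOCS 2020) proved an Occam bound for learners that are both consistent and globally stable. Our result shows that such learners exist exactly for the online learnable classes. We also determine when the learner can be an empirical risk minimizer, and we show that global stability cannot be strengthened to list replicability for consistent learners.

## 1 Introduction

We study whether a learner can fit its sample perfectly and still return the same hypothesis on a fresh sample.

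**Global Stability.** An algorithm $\mathcal A$ is *$(n,\eta)$-globally stable* with respect to a distribution $\mathcal D$ if some hypothesis $h$ satisfies
$$\Pr_{S\sim\mathcal D^n}[\mathcal A(S)=h]\ge\eta .$$
Bun, Livni and Moran [BLM20] introduced this notion to prove that online learnable classes are privately learnable. For a class of Littlestone dimension $d$ and a target error $\alpha$, their learner has $\eta=2^{-2^{O(d)}}$ and $n=2^{2^{O(d)}}/\alpha$.

**Consistent Learners.** A learner is *consistent* if it makes no training errors on realizable samples. Proposition 5 of [BLM20] says that if a consistent learner outputs $h$ with probability at least $\eta$, then
$$\operatorname{loss}_{\mathcal D}(h)\le \frac{\ln(1/\eta)}{n}. \tag{1}$$
This is a form of Occam's razor in which $1/\eta$ replaces the size of the class. For a finite class $\mathcal H$, any empirical risk minimizer has $\eta\ge1/|\mathcal H|$ at every sample size.

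For infinite classes, [BLM20] does not supply a learner to which (1) applies. Their algorithm runs a tournament between copies of Littlestone's Standard Optimal Algorithm ($\mathsf{SOA}$). It discards the examples of the losing copies, and it is only guaranteed to fit the last block of its sample.

There is a real tension here. Stability is usually obtained by ignoring rare examples. A consistent learner must react to a region of probability $1/n$, which appears in some samples and not in others. We therefore ask:

> *Which classes have a consistent learner whose global stability does not decay with the sample size, and how stable can such a learner be?*

**Earlier Work.** Ghazi, Golowich, Kumar and Manurangsi [GGKM21] gave a more economical construction than the tournament. In the formulation of [GKM21], it uses $\mathrm{poly}(d/\alpha)$ examples to produce lists of size $2^{\mathrm{poly}(d/\alpha)}$ with a frequent member. The private sample complexity is now known to be nearly linear in $d$ [MY26].

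Chase, Moran and Yehudayoff [CMY23] proved that global stability is equivalent to *list replicability*, which asks that the output lie with high probability in a short list depending on $\mathcal D$. Zhang [Zha26, Section 25] proves and compares bounds on the list size of finite classes in terms of $d$. The information revealed by a learner is studied for proper consistent learners in [BMNSY18], and for Littlestone classes in [PNG22].

The stability results above fix an accuracy, choose the sample size accordingly, and allow training errors. To our knowledge, the question for consistent learners has not been considered.

**Organization.** Section 1.1 states the results and Section 2 outlines the main proof. After the preliminaries in Section 3, Sections 4–6 construct the learner and Section 7 proves the negative results. Section 8 lists open questions.

### 1.1 Main Results

Given a well-ordering $\prec$ of a set of hypotheses, let $\mathsf{First}_\prec(S)$ be the first hypothesis that is consistent with $S$. This is Gold's learning by enumeration [Gol67]. Below, $C$ is an absolute constant. Section 3 contains the standard definitions and our convention on measurability.

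**Theorem 1 (Enumeration is Globally Stable).** *Let $\mathcal H\subseteq\{\pm1\}^X$ have Littlestone dimension $d\ge1$. There is a well-ordering $\prec$ of $\{\pm1\}^X$ such that for every $n\ge1$ and every realizable $\mathcal D$, some hypothesis $h$ satisfies*
$$\Pr_{S\sim\mathcal D^n}[\mathsf{First}_\prec(S)=h]\ge e^{-Cd}\qquad\text{and}\qquad \operatorname{loss}_{\mathcal D}(h)\le\frac{Cd}{n}.$$
*Moreover, the outputs on realizable samples form a class of Littlestone dimension at most $35d+2$.*

The learner is deterministic and takes no parameters. By the last sentence of the theorem, it is also a PAC learner in the usual sense. It reaches error $\alpha$ with stability $2^{-O(d)}$ from $O(d/\alpha)$ examples, with no factor of $\log d$ or $\log(1/\alpha)$. Thus, in the bound (1), a Littlestone class behaves like a class of $2^{O(d)}$ hypotheses.

An exponentially small $\eta$ is unavoidable for every class of large VC dimension.

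**Theorem 2 (The Price of Consistency).** *Let $\mathcal H$ have VC dimension $v\ge2$, let $\mathcal A$ be a consistent, possibly randomized learner, and let $n\ge v/8$. Then there is a realizable $\mathcal D$ such that $\Pr_{S\sim\mathcal D^n}[\mathcal A(S)=h]\le e^{-(v-1)/64}$ for every $h$.*

The optimal stability of consistent learners is therefore $2^{-\Theta(d)}$ whenever the two dimensions have the same order. This includes affine subspaces, and the class of all functions on $d$ points. If training errors are allowed, the latter class admits stability arbitrarily close to $1/d$ [CMY23]. So consistency can cost an exponential factor.

**Corollary 3.** *For every class $\mathcal H$, the following are equivalent.*

1. *$\mathcal H$ has finite Littlestone dimension.*
2. *For some $\eta>0$, a consistent learner is $(n,\eta)$-globally stable for all sufficiently large $n$ and all realizable distributions.*

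Theorem 1 gives $1\Rightarrow2$. Conversely, (1) turns item 2 into a globally stable learner of arbitrarily small error. Such a learner yields a private PAC learner with $\delta$ exponentially small in the sample size [BLM20, Theorem 17]. A class with such a private learner has finite Littlestone dimension [ALMM19].

#### 1.1.1 Empirical Risk Minimization

An *ERM* is a consistent learner whose output belongs to $\mathcal H$. Whether one can be stable depends on a second parameter. The *dual Helly number* [BHMZ20] is the least $s$ such that every non-realizable set of examples has a non-realizable subset of size at most $s$.

**Theorem 4 (Globally Stable ERM).**

1. *If $\mathcal H$ has Littlestone dimension $d\ge1$ and dual Helly number $s\ge 2$, then there is a well-ordering $\prec$ of $\mathcal H$ for which $\mathsf{First}_\prec$ is $(n,s^{-Cd})$-globally stable for every $n\ge Cd\log s$ and every realizable distribution.*
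2. *For all $d\ge1$ and $s\ge2$, there is a class with these parameters on which every ERM has worst-case stability at most $(16/s)^{d/8}$ for all large $n$.*
3. *Suppose $\mathcal H$ is closed in $\{\pm1\}^X$, as every class on a finite domain is. Then item 2 of Corollary 3 holds for some ERM if and only if the Littlestone dimension and the dual Helly number are both finite.*

The necessity of a finite dual Helly number is in line with the hollow-star lower bound of [CMY23] for proper list replicability. We give a short direct proof.

#### 1.1.2 Two Limitations

The $\mathsf{SOA}$ is itself consistent, so it is the obvious candidate for Theorem 1. It fails, because its output can encode the whole sample.

**Proposition 5 (The $\mathsf{SOA}$ is Not Globally Stable).** *There is a class of Littlestone dimension at most $4$ such that, for all $n\ge1$, all $\eta>0$ and every tie-breaking rule, the $\mathsf{SOA}$ is not $(n,\eta)$-globally stable with respect to some realizable distribution.*

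Also, the equivalence of [CMY23] between global stability and list replicability breaks down for consistent learners. Theorem 1 has no list version.

**Proposition 6 (Consistency Precludes List Replicability).** *There is a class of Littlestone dimension $2$ with the following property. For every $L$, every sufficiently large $n$ and every consistent learner $\mathcal A$, some realizable $\mathcal D$ satisfies $\Pr_{S\sim\mathcal D^n}[\mathcal A(S)\in\mathcal L]<0.7$ for every list $\mathcal L$ of $L$ hypotheses.*

## 2 Proof Overview

We first assign a rank to every hypothesis. We then analyze an auxiliary learner that trades rank against training errors. Finally, we transfer its stability to the consistent learner.

### 2.1 Step 1: Finite Littlestone Dimension $\implies$ A Convex Regularizer

We construct a convex, nonnegative function $R$ on $[-1,1]^X$ that is $O(d)$ on $\mathcal H$ and $O(d)$-Lipschitz in the supremum norm. Its key property is that averaging two low-value functions which disagree at some point lowers $R$ by a constant. The rank of a hypothesis is a rounded multiple of $R$.

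We define $R$ through a supremum over martingales. This device is due to Pisier [Pis75] and is used for online learning in [SST11]. We bound the supremum by weighting the experts of [BPS09]. A related concave potential with an $O(d)$ bound is used for sample compression in [SSC26].

### 2.2 Step 2: Penalized Minimization is Stable

Let $\hat h$ minimize rank plus the number of training errors. Split the distribution of $\hat h$ by querying its labels until, within each cell, every label is predictable with error at most $2^{-k}$. Such cells resemble the good sets of Malliaris and Shelah [MS14]; see also [MMM25]. Let $h_k$ be the majority vote of the cell containing $\hat h$.

If $\hat h$ has large entropy, then the ranks of the $h_k$ are smaller than that of $\hat h$. Summed over $k$, the saving is proportional to the entropy, up to an additive $O(d)$. Since $\hat h$ is the minimizer, the votes must lose this saving through extra training errors.

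On fresh examples, however, $h_k$ is almost as accurate as $\hat h$. The extra errors therefore come from overfitting, and overfitting is bounded by the entropy. With a suitable scaling of the rank, the two estimates force the entropy to be $O(d)$. It is essential to bound the overfitting at all scales $k$ in a single inequality.

### 2.3 Step 3: Removing the Training Errors

Step 2 gives a frequent hypothesis $h$ of loss $O(d/n)$. If we replace the examples that $h$ misclassifies by examples that it classifies correctly, then $h$ remains the minimizer. So conditioning on $h$ being consistent, an event of probability $e^{-O(d)}$, can only make it more frequent. A consistent minimizer is the first consistent hypothesis in the order given by rank.

## 3 Preliminaries

### 3.1 PAC Learning

A *hypothesis* is a function $h:X\to\{\pm1\}$, and an *example* is a pair $z=(x,y)\in X\times\{\pm1\}$. We say that $h$ *errs on* $z$ if $h(x)\ne y$. We write $m_S(h)$ for the number of errors of $h$ on a sample $S=(z_1,\dots,z_n)$, and $\operatorname{loss}_{\mathcal D}(h)$ for its probability of error on $z\sim\mathcal D$.

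A set of examples is *realizable* if some $c\in\mathcal H$ errs on none of them. A distribution is realizable if some $c\in\mathcal H$ has loss zero. The set of finite convex combinations of $\mathcal H$ is $\operatorname{conv}(\mathcal H)$, and $\|\cdot\|$ is the supremum norm.

Our positive results cover every $\mathcal D$ for which the event $\{(S,S'):\mathcal A(S)=\mathcal A(S')\}$ is measurable. This includes all countably supported distributions, and hence all distributions on a countable domain. It suffices to treat finite supports.

**Observation 7.** *If a deterministic $\mathcal A$ is $(n,\eta)$-globally stable for all finitely supported realizable distributions, then it is $(n,\eta^2)$-globally stable for every realizable $\mathcal D$ as above.*

*Proof.* Draw $M$ examples from $\mathcal D$, and draw $S,S'$ independently from their empirical distribution. Then $\mathcal A(S)=\mathcal A(S')$ with probability at least $\eta^2$. The $2n$ indices drawn are distinct except with probability at most $2n^2/M$. Letting $M\to\infty$ gives $\Pr_{S,S'\sim\mathcal D^n}[\mathcal A(S)=\mathcal A(S')]\ge\eta^2$. By Fubini's theorem, the same bound holds for some fixed $S'$. ∎

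### 3.2 Online Learning

Consider a complete binary tree whose internal nodes are labeled by points and whose two outgoing edges at each node are labeled $\pm1$. It is *shattered* by $V\subseteq\{\pm1\}^X$ if every root-to-leaf path is realizable by $V$. The *Littlestone dimension* $\operatorname{Ldim}(V)$ is the largest depth of a shattered tree. It equals the optimal mistake bound for $V$ [Lit88].

Write $V_{x,y}=\{h\in V:h(x)=y\}$. If $V_{x,+1}$ and $V_{x,-1}$ are both nonempty, then one of them has smaller dimension than $V$. Running two optimal online learners in succession shows that
$$\operatorname{Ldim}(V\cup V')\le\operatorname{Ldim}(V)+\operatorname{Ldim}(V')+1. \tag{2}$$
On a sample $S$, the $\mathsf{SOA}$ outputs $x\mapsto\arg\max_y\operatorname{Ldim}(V_{x,y})$, where $V$ is the set of concepts consistent with $S$.

### 3.3 Entropy

We write $\operatorname{Ent}$ for Shannon entropy in nats. The following is a standard change-of-measure bound, as in [RZ16, XR17].

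**Lemma 8.** *Let $\mathcal D$ be finitely supported and let $\hat h$ be a function of $S\sim\mathcal D^n$. For each value $h$ of $\hat h$, let $\varphi_h$ be a real function on examples. Then, for $z\sim\mathcal D$ independent of $S$,*
$$\mathbb E\sum_{i=1}^n\varphi_{\hat h}(z_i)\le\operatorname{Ent}(\hat h)+n\,\mathbb E\big[e^{\varphi_{\hat h}(z)}-1\big].$$

*Proof.* Put $p(h)=\Pr[\hat h=h]$ and $\psi(h)=\mathbb E_z\,e^{\varphi_h(z)}-1$. Define
$$Y_h=p(h)\exp\Big(\sum_i\varphi_h(z_i)-n\psi(h)\Big).$$
Then $\mathbb EY_h=p(h)(1+\psi(h))^ne^{-n\psi(h)}\le p(h)$, so $\mathbb EY_{\hat h}\le\sum_h\mathbb EY_h\le1$. Jensen's inequality gives $\mathbb E\ln Y_{\hat h}\le0$, which is the claim. ∎

## 4 A Convex Regularizer for Littlestone Classes

In Sections 4–6, $\mathcal H$ is a class of Littlestone dimension $d\ge1$.

### 4.1 Theorem Statement

**Theorem 9.** *There is a convex function $R:[-1,1]^X\to[0,\infty)$ with the following properties.*

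1. *$R(c)\le35d$ for all $c\in\mathcal H$.*
2. *$|R(g)-R(g')|\le71d\,\|g-g'\|$ for all $g,g'$.*
3. *Suppose $R(g_+),R(g_-)\le35d$, and some point $x$ has $g_+(x)=1$ and $g_-(x)=-1$. Then for all $p\in[0,1]$,*
$$R\big(pg_++(1-p)g_-\big)\le pR(g_+)+(1-p)R(g_-)-2\min\{p,1-p\}.$$

### 4.2 Splitting Trees

A *splitting tree* is a finite rooted tree with a function $f_u\in\operatorname{conv}(\mathcal H)$ at each node $u$. Each internal node carries a probability distribution on its children, under which their functions average to $f_u$.

Some internal nodes are *marked*. A marked node $u$ has exactly two children $u^+,u^-$, each of probability $1/2$, and a point $x_u$ such that
$$f_{u^+}(x_u)-f_{u^-}(x_u)\ge1 .$$
The *value* of the tree is the expected number of marked nodes on a random root-to-leaf path.

**Lemma 10.** *Every splitting tree has value at most $35d$.*

*Proof.* By adding an unmarked split at each leaf, we may assume that the path ends at a concept $c\in\mathcal H$. Let $x_1,\dots,x_\tau$ be the points at the marked nodes of the path. Let $\sigma_1,\dots,\sigma_\tau\in\{\pm1\}$ record the children chosen there.

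Given that the path reaches a marked node $u$, the sign chosen at $u$ times $c(x_u)$ has expectation $(f_{u^+}(x_u)-f_{u^-}(x_u))/2\ge1/2$. Hence
$$\mathbb E\sum_{i\le\tau}\sigma_ic(x_i)\ge\tfrac12\,\mathbb E\tau. \tag{3}$$

Set $w(V)=32^{\operatorname{Ldim}(V)}$ and $w(\emptyset)=0$. Then $w(V_{x,+1})+w(V_{x,-1})\le\frac{33}{32}w(V)$ for all $V\subseteq\mathcal H$ and all $x$. After the path has passed $t$ marked nodes, let
$$W=\Big(\frac{32}{33}\Big)^t\sum_{y\in\{\pm1\}^t}w(\mathcal H_y)\prod_{i\le t}\Big(1+\frac{\sigma_iy_i}{2}\Big),$$
where $\mathcal H_y=\{h\in\mathcal H:h(x_i)=y_i\text{ for all }i\le t\}$.

Initially $W=32^d$, and an unmarked step leaves $W$ unchanged. At a marked step, the new factor $1+\sigma_{t+1}y_{t+1}/2$ has mean $1$ for either value of $y_{t+1}$. By the inequality for $w$, the expectation of $W$ does not increase. At the leaf we therefore have $\mathbb E\ln W\le\ln\mathbb EW\le d\ln32$.

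For a lower bound, keep only the term $y_i=c(x_i)$, for which $w(\mathcal H_y)\ge1$. For $b=\pm1$ we have $\ln(1+b/2)=\frac12\ln\frac34+\frac b2\ln3$. Together with (3), this gives
$$\mathbb E\ln W\ge\Big(\tfrac12\ln\tfrac34+\tfrac14\ln3-\ln\tfrac{33}{32}\Big)\mathbb E\tau\ge\tfrac1{10}\,\mathbb E\tau .$$
Thus $\mathbb E\tau\le10d\ln32\le35d$. ∎

### 4.3 Completing the Proof of Theorem 9

For $f\in\operatorname{conv}(\mathcal H)$, let $\Phi(f)\in[0,35d]$ be the supremum of the values of splitting trees with $f$ at the root. Joining two trees under an unmarked root shows that $\Phi$ is concave.

Suppose $f_+(x)-f_-(x)\ge1$ for some $x$. Joining two trees under a marked root shows that
$$\Phi\Big(\frac{f_++f_-}{2}\Big)\ge1+\frac{\Phi(f_+)+\Phi(f_-)}2 .$$
The function $pf_++(1-p)f_-$ is a mixture of this midpoint, with weight $2\min\{p,1-p\}$, and one of the two endpoints. By concavity,
$$\Phi\big(pf_++(1-p)f_-\big)\ge p\Phi(f_+)+(1-p)\Phi(f_-)+2\min\{p,1-p\}. \tag{4}$$

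Now define
$$R(g)=\inf_{f\in\operatorname{conv}(\mathcal H)}\Big\{35d-\Phi(f)+71d\,\|f-g\|\Big\}.$$
The expression in braces is nonnegative and jointly convex in $(f,g)$, so $R$ is nonnegative and convex. Item 1 follows by taking $f=c$. Item 2 follows from the triangle inequality.

For item 3, choose $f_\pm$ attaining the infimum for $g_\pm$ to within $\zeta\le d/2$. Then $71d\,\|f_\pm-g_\pm\|\le35.5d$, so $\|f_\pm-g_\pm\|\le1/2$ and $f_+(x)-f_-(x)\ge1$. Use $pf_++(1-p)f_-$ in the infimum for $pg_++(1-p)g_-$, apply (4), and let $\zeta\to0$. ∎

## 5 Penalized Minimization is Stable

### 5.1 Theorem Statement

The *rank* of a hypothesis $h$ is $\operatorname{rk}(h)=\lceil32R(h)\rceil$.

Call a family $\mathcal F\subseteq\{\pm1\}^X$ *$k_0$-closed* if the following holds for all integers $k>k_0$: whenever a finitely supported distribution on $\mathcal F$ gives the minority label at every point probability at most $2^{-k}$, its pointwise majority vote lies in $\mathcal F$. Ties in the vote go to $+1$. The family of all hypotheses is $0$-closed.

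Fix a $k_0$-closed family $\mathcal F\supseteq\mathcal H$. Let $\prec$ be a well-ordering of $\mathcal F$ in which smaller ranks come first. The order within each rank is arbitrary.

> **Algorithm $P$**
>
> 1. Given $S$, find the minimum of $\operatorname{rk}(h)+m_S(h)$ over $h\in\mathcal F$.
> 2. Output the $\prec$-first hypothesis that attains it.

The minimum exists because the objective is a nonnegative integer.

**Theorem 11.** *Let $\mathcal D$ be realizable and finitely supported, let $n\ge1$, and let $\hat h=P(S)$ for $S\sim\mathcal D^n$. Then*
$$\operatorname{Ent}(\hat h)+2n\,\mathbb E\operatorname{loss}_{\mathcal D}(\hat h)\le17000\,(k_0+1)\,d .$$

Note that $\hat h$ takes finitely many values. The target concept has rank at most $1120d$ and makes no errors, so we always have
$$R(\hat h)\le35d\qquad\text{and}\qquad m_S(\hat h)\le1120d. \tag{5}$$

### 5.2 The Majority Votes $h_k$

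We build a finite decision tree on the values of $\hat h$. It is used only in the analysis.

Each node $u$ is a set of values, equipped with the conditional distribution of $\hat h$. The root contains all values. Let $p_u\le1/2$ be the largest conditional probability of a minority label at any point. The maximum is attained, since only finitely many probabilities occur. If $p_u=0$, then $u$ is a single hypothesis and is a leaf. Otherwise, split $u$ by the label at a point attaining $p_u$. Call the child of conditional probability $p_u$ the *minority child*, breaking ties arbitrarily.

The hypothesis $\hat h$ determines a root-to-leaf path. For $k\ge1$, define:

- $u_k$, the first node $u$ on the path with $p_u\le2^{-k}$;
- $g_k\in[-1,1]^X$, the conditional mean of $\hat h$ at $u_k$;
- $h_k=\operatorname{sign}(g_k)$, the majority vote at $u_k$;
- $N_k$, the sum of $p_u$ over the nodes of the path from $u_k$ onward.

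All four are functions of $\hat h$. Put $\Gamma_k=\mathbb EN_k$ and $\Gamma=\sum_{k\ge1}\Gamma_k$. For all large $k$, the node $u_k$ is a leaf, so $h_k=\hat h$ and $\Gamma_k=0$. In particular $\Gamma$ is finite.

**Lemma 12.** *We have $\operatorname{Ent}(\hat h)\le3\Gamma$. Moreover, for every $k\ge1$:*

1. *$2\Gamma_k\le35d$.*
2. *$\mathbb E\big[R(\hat h)-R(h_k)\big]\ge2\Gamma_k-71d\cdot2^{1-k}$.*
3. *$\Pr[\hat h\ne h_k]\le2\Gamma_k$.*
4. *For every fixed example $z$,*
$$\Pr[h_k\text{ errs on }z\text{ and }\hat h\text{ does not}]\le2^{1-k}\Pr[\hat h\text{ errs on }z].$$

*Proof.* By the chain rule, $\operatorname{Ent}(\hat h)$ is the expected sum of the binary entropies of the $p_u$ along the path. For an internal node $u$, let $j=\lfloor\log_2(1/p_u)\rfloor\ge1$. Its binary entropy is at most
$$p_u\ln(e/p_u)\le p_u\big(1+(j+1)\ln2\big)\le3jp_u .$$
Since $p_u\le2^{-j}$, the term $p_u$ appears in each of $N_1,\dots,N_j$. This gives $\operatorname{Ent}(\hat h)\le3\Gamma$.

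*Items 1 and 2.* By (5) and convexity, every conditional mean in the tree has $R$-value at most $35d$. The means at the two children of a node $u$ equal $+1$ and $-1$ at the splitting point. By Theorem 9(3), the value of $R$ at the mean of $u$ is at least $2p_u$ below its weighted average over the children. Summing below $u_k$ gives
$$\mathbb ER(\hat h)-\mathbb ER(g_k)\ge2\Gamma_k .$$
Item 1 follows from (5) and $R\ge0$. Item 2 follows from Theorem 9(2), because $\|g_k-h_k\|\le2^{1-k}$.

*Item 3.* Condition on $u_k=u$. Then $\mathbb E[N_k\mid u]$ is the expected number of steps to a minority child from $u$ onward. Let $h^\circ$ be the leaf reached from $u$ by taking no such step. We have
$$\mathbb E[N_k\mid u]\ge\Pr[\hat h\ne h^\circ\mid u].$$
If the right side is less than $1/2$, then $h_k=h^\circ$. Otherwise $2\,\mathbb E[N_k\mid u]\ge1$. In both cases $\Pr[\hat h\ne h_k\mid u]\le2\,\mathbb E[N_k\mid u]$.

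*Item 4.* Condition on a node $u_k=u$ whose majority vote errs on $z$. Then $\hat h$ is correct on $z$ with probability at most $2^{-k}$, and errs with probability at least $1/2$. Now sum over these nodes. ∎

### 5.3 Generalization

Let $T_k$ be the expected number of *training* examples on which $h_k$ errs and $\hat h$ does not. Let $T=\sum_{k\ge1}T_k$.

**Lemma 13.**
$$\frac{T}{10}+\frac n4\,\mathbb E\operatorname{loss}_{\mathcal D}(\hat h)\le\operatorname{Ent}(\hat h)+784d .$$

*Proof.* For an example $z$, let $I_k(z)$ indicate that $h_k$ errs on $z$ and $\hat h$ does not. Put $b(z)=\sum_kI_k(z)$. These are functions of $\hat h$ and $z$. We apply Lemma 8 to
$$\varphi_{\hat h}(z)=b(z)\ln\tfrac{10}9-\mathbf 1[\hat h\text{ errs on }z]\ln2 .$$
Since $b(z)=0$ whenever $\hat h$ errs on $z$,
$$e^{\varphi_{\hat h}(z)}-1=\Big(\big(\tfrac{10}9\big)^{b(z)}-1\Big)-\tfrac12\mathbf 1[\hat h\text{ errs on }z].$$
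The $j$-th smallest index $k$ with $I_k(z)=1$ is at least $j$. Therefore
$$\big(\tfrac{10}9\big)^{b(z)}-1=\frac19\sum_{j=1}^{b(z)}\big(\tfrac{10}9\big)^{j-1}\le\frac19\sum_{k\ge1}\big(\tfrac{10}9\big)^{k-1}I_k(z).$$
For fixed $z$, Lemma 12(4) bounds the expectation of the right side by
$$\frac19\sum_{k\ge1}\big(\tfrac59\big)^{k-1}\Pr[\hat h\text{ errs on }z]=\frac14\Pr[\hat h\text{ errs on }z].$$
Averaging over an independent $z\sim\mathcal D$ gives $\mathbb E[e^{\varphi_{\hat h}(z)}-1]\le-\frac14\mathbb E\operatorname{loss}_{\mathcal D}(\hat h)$. Lemma 8 now yields
$$T\ln\tfrac{10}9-\mathbb E[m_S(\hat h)]\ln2\le\operatorname{Ent}(\hat h)-\frac n4\,\mathbb E\operatorname{loss}_{\mathcal D}(\hat h).$$
To finish, use (5), $\ln\frac{10}9\ge0.1$ and $\ln2\le0.7$. ∎

### 5.4 Completing the Proof of Theorem 11

Let $k>k_0$. Then $h_k\in\mathcal F$, so $\operatorname{rk}(\hat h)+m_S(\hat h)\le\operatorname{rk}(h_k)+m_S(h_k)$. Accounting for the rounding in the rank, we get
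$$32\big(R(\hat h)-R(h_k)\big)\le m_S(h_k)-m_S(\hat h)+\mathbf 1[\hat h\ne h_k].$$
Take expectations and apply items 2 and 3 of Lemma 12:
$$62\,\Gamma_k\le2272d\cdot2^{1-k}+T_k .$$
For $k\le k_0$, item 1 gives $62\,\Gamma_k\le1085d$. Summing over all $k$,
$$62\,\Gamma\le4544d+1085k_0d+T .$$

By Lemmas 13 and 12, $T\le10\operatorname{Ent}(\hat h)+7840d\le30\Gamma+7840d$. Since $\Gamma$ is finite, we may rearrange to obtain $32\,\Gamma\le12384d+1085k_0d$. Hence $\Gamma\le387(k_0+1)d$. One more use of the same two lemmas gives
$$\operatorname{Ent}(\hat h)+2n\,\mathbb E\operatorname{loss}_{\mathcal D}(\hat h)\le9\operatorname{Ent}(\hat h)+6272d\le27\,\Gamma+6272d\le17000(k_0+1)d .\qquad∎$$

## 6 Wrapping Up (Proofs of Theorems 1 and 4(1))

Keep the notation of Section 5. By Observation 7, we may assume that $\mathcal D$ is finitely supported.

**Lemma 14 (Removing Training Errors).** *For every $h\in\mathcal F$,*
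$$\Pr[\mathsf{First}_\prec(S)=h]\ge(1-\operatorname{loss}_{\mathcal D}(h))^n\,\Pr[P(S)=h].$$

*Proof.* Assume $\operatorname{loss}_{\mathcal D}(h)<1$, and let $\mathcal D_h$ be $\mathcal D$ conditioned on $h$ being correct. Draw $S\sim\mathcal D^n$. Form $S'$ by replacing each example on which $h$ errs with an independent draw from $\mathcal D_h$. Then $S'\sim\mathcal D_h^n$.

Passing from $S$ to $S'$ lowers the objective of $h$ by $m_S(h)$, and lowers every other objective by at most that amount. So if $P(S)=h$, then $h$ is still a minimizer on $S'$ and no new minimizer appears. Thus $P(S')=h$. It follows that
$$\Pr[P(S)=h\mid m_S(h)=0]\ge\Pr[P(S)=h].$$

Finally, suppose $P(S)=h$ and $m_S(h)=0$. A consistent $h'\prec h$ would have rank at most $\operatorname{rk}(h)$, and so would be an earlier minimizer. Therefore $\mathsf{First}_\prec(S)=h$. ∎

Put $K=17000(k_0+1)d$. By Theorem 11, some value $h$ of $\hat h$ satisfies
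$$\ln\frac1{\Pr[\hat h=h]}+2n\operatorname{loss}_{\mathcal D}(h)\le K .$$
If $n\ge K$, then $\operatorname{loss}_{\mathcal D}(h)\le1/2$. Since $1-t\ge e^{-2t}$ on $[0,1/2]$, Lemma 14 gives
$$\Pr[\mathsf{First}_\prec(S)=h]\ge e^{-K}\qquad\text{whenever }n\ge K. \tag{6}$$

*Proof of Theorem 1.* Take $\mathcal F=\{\pm1\}^X$ and $k_0=0$. Modify $\prec$ by moving the two constant hypotheses to the front.

If $n\ge K$, then on the event in (6) the modified learner outputs $h$ or a constant. One of these three hypotheses has probability at least $e^{-K}/3$. If $n<K$, then with probability at least $2^{-n}\ge2^{-K}$ every example carries the more likely label, and the learner outputs that constant. In both cases the loss bound follows from (1).

It remains to bound the dimension of the outputs. On a realizable sample, a nonconstant output comes no later than the target, so it has $R$-value at most $35d$. Suppose that such hypotheses shatter a tree of depth $t$. Choose one for each leaf, and average them up the tree. By Theorem 9(3) with $p=1/2$, the average at the root has $R$-value at most $35d-t$. Hence $t\le35d$. By (2), the two constants add at most $2$. ∎

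*Proof of Theorem 4(1).* We claim that $\mathcal H$ is $k_0$-closed for $k_0=\lfloor\log_2s\rfloor$. Let $k>k_0$, and let $g$ be the majority vote of a distribution on $\mathcal H$ whose minority probabilities are at most $2^{-k}$. On any $s$ points, a random concept agrees with $g$ with probability at least $1-s2^{-k}>0$. So every subset of at most $s$ examples from $\{(x,g(x)):x\in X\}$ is realizable. Then the whole set is realizable, which means that $g\in\mathcal H$. Now apply (6) with $\mathcal F=\mathcal H$. ∎

## 7 Limitations of Consistent Learners

### 7.1 Upper Bounds on Stability

The next lemma uses consistency to show that inaccurate hypotheses are rare. It uses a lack of information to show that accurate ones are rare too.

**Lemma 15.** *Let $z_0$ be an example and let $U$ be a distribution on finitely many other examples. Let $(Q_\theta)$ be a finite family of distributions with $Q_\theta\le(1+\gamma)U$, such that each set $\{z_0\}\cup\operatorname{supp}Q_\theta$ is realizable.*

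*Fix $\alpha\in(0,1]$, and call $h$ good for $\theta$ if it is correct on $z_0$ and $\operatorname{loss}_{Q_\theta}(h)<\alpha$. Suppose that every possible output of a consistent learner $\mathcal A$ is good for at most a $\phi$ fraction of the $\theta$. Then for all real $m>0$ and all $n\ge2m$, some realizable $\mathcal D$ satisfies*
$$\Pr_{S\sim\mathcal D^n}[\mathcal A(S)=h]\le\max\big\{e^{-\alpha m},\sqrt{\phi\, e^{\gamma m}}\big\}\qquad\text{for all }h.$$

*Proof.* Let $w=m/n\le1/2$, and put
$$\mathcal D_\theta=(1-w)\delta_{z_0}+wQ_\theta,\qquad \bar U=(1-w)\delta_{z_0}+wU .$$
A hypothesis that is not good for $\theta$ has loss at least $w\alpha$ under $\mathcal D_\theta$. It is therefore consistent with probability at most $e^{-\alpha m}$.

Extend $\mathcal A$ to non-realizable samples by a fixed hypothesis from its range. The likelihood ratio of $\mathcal D_\theta^n$ to $\bar U^n$ has second moment at most $(1+w\gamma)^n\le e^{\gamma m}$ under $\bar U^n$. For uniform $\theta$ and an independent $S\sim\bar U^n$, the output is good for $\theta$ with probability at most $\phi$. By Cauchy–Schwarz,
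$$\mathbb E_\theta\Pr_{S\sim\mathcal D_\theta^n}[\mathcal A(S)\text{ is good for }\theta]\le\sqrt{\phi\,e^{\gamma m}} .$$
Take $\mathcal D=\mathcal D_\theta$ for a $\theta$ that meets this bound. ∎

*Proof of Theorem 2.* Let $x_0,\dots,x_t$ be shattered, where $t=v-1$, and let $z_0=(x_0,+1)$. Let $U$ be uniform on the $2t$ examples $(x_i,\pm1)$ with $i\ge1$. For $\theta\in\{\pm1\}^t$, let $Q_\theta$ be uniform on the examples $(x_i,\theta_i)$. We may take $\gamma=1$, $\alpha=1/4$ and, by Hoeffding's inequality, $\phi=e^{-t/8}$. With $m=t/16$, Lemma 15 gives the bound $e^{-t/64}$. ∎

*Proof of Theorem 4(2).* Let $X=\{x_0\}\cup([d]\times[s])$. For $\theta\in[s]^d$, let $c_\theta$ be positive exactly on the points $(j,\theta_j)$.

This class shatters $d$ points and can be learned with one mistake per block $\{j\}\times[s]$. So its Littlestone dimension is $d$. A minimal non-realizable set either has at most two examples or consists of the $s$ negative examples of one block. So the dual Helly number is $s$.

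Let $z_0=(x_0,-1)$ and let $U$ be uniform on the negative examples in $[d]\times[s]$. Let $Q_\theta$ be uniform on those that agree with $c_\theta$. Take $\gamma=1/(s-1)$ and $\alpha=\gamma/2$. A concept $c_{\theta'}$ is good for $\theta$ only if $\theta$ and $\theta'$ agree in more than $d/2$ coordinates, so we may take $\phi=2^ds^{-d/2}$. With $m=\frac14d(s-1)\ln s$, Lemma 15 gives the bound $(16/s)^{d/8}$. ∎

*Proof of Theorem 4(3).* Sufficiency is item 1, the case $d=0$ being trivial. Finite Littlestone dimension is necessary by Corollary 3.

Suppose the dual Helly number is infinite. Since $\mathcal H$ is compact, every non-realizable set has a finite non-realizable subset. So there are minimal non-realizable sets $\{z_0,\dots,z_t\}$ with $t$ arbitrarily large.

Let $U$ be uniform on $z_1,\dots,z_t$, and let $Q_i$ be uniform on these examples with $z_i$ removed. A concept that is correct on $z_0$ errs on some $z_j$ with $j\ge1$. We may therefore take $\gamma=\alpha=1/(t-1)$ and $\phi=1/t$. With $m=\frac13(t-1)\ln t$, Lemma 15 shows that every ERM has worst-case stability at most $t^{-1/3}$ for all large $n$. ∎

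### 7.2 The Standard Optimal Algorithm

*Proof of Proposition 5.* The domain consists of three points $w_1,w_2,w_3$ and two sequences $(a_j)_{j\ge1}$ and $(b_j)_{j\ge1}$. The class is $V_0\cup\bigcup_{j\ge1}V_j$, where:

- $V_0$ consists of the four hypotheses that are positive on at most one $w_i$, positive on every $a_i$, and negative on every $b_i$.
- For $j\ge1$, $V_j$ consists of the four hypotheses that are positive on at least two $w_i$, positive on $a_j$ and $b_j$, and negative on all other $a_i$ and $b_i$.

We have $\operatorname{Ldim}(V_0)=1$. For $j\ge1$, the class $V_0\cup V_j$ shatters $\{w_1,w_2,w_3\}$, so its dimension is at least $3$.

Any union of two or more classes $V_j$ with $j\ge1$ has dimension exactly $2$. Indeed, it shatters a pair $\{w_1,a_j\}$. It can also be learned with one mistake on the $w_i$ and one mistake to identify $j$. By (2), the whole class has dimension at most $4$.

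Let $\mathcal D$ be uniform on $(b_1,-1),\dots,(b_M,-1)$, and let $J$ be the set of indices in the sample. The consistent concepts are $V_0\cup\bigcup_{j\ge1,\,j\notin J}V_j$. At the point $a_j$, the negative side has dimension $2$. The positive side is $V_0$ if $j\in J$, and is $V_0\cup V_j$ otherwise.

No tie occurs at $a_j$, and the $\mathsf{SOA}$ labels $a_j$ negative exactly when $j\in J$. Its output thus determines $J$. Each output has probability at most $(n/M)^n$, which tends to $0$ as $M\to\infty$. ∎

### 7.3 List Replicability

*Proof of Proposition 6.* Take the indicators of lines in the plane over the algebraic closure of $\mathbb F_2$. This class has Littlestone dimension $2$.

Put $\beta=1/(100L)$. Let $n\ge2$ satisfy $Le^{-\beta^2n/4}\le0.01$, and let $q\ge\max\{100n,2/\beta^2\}$ be a power of $2$. For a line $\ell\subseteq\mathbb F_q^2$, define $\mathcal D_\ell$ as follows. With probability $1/n$, it draws a uniform point of $\ell$ labeled $+1$. Otherwise it draws a uniform point of $\mathbb F_q^2\setminus\ell$ labeled $-1$.

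Let $E$ be the event that the sample contains exactly one positive example, and let $x$ be its point. Then $\Pr[E]=(1-1/n)^{n-1}\ge1/e$. Call $h$ *dense* if it is positive on at least $\beta^2q^2$ points of $\mathbb F_q^2$. Call it *rich* for $\ell$ if it is positive on at least $\beta q$ points of $\ell$.

We first choose $\ell$. Draw it uniformly and condition on $E$. Replacing the negative points by uniform points of $\mathbb F_q^2$ changes all probabilities by at most $n/q\le0.01$; here we extend $\mathcal A$ arbitrarily to non-realizable samples. After this change, given $x$ and the output, $\ell$ is uniform among the $q+1$ lines through $x$. These lines are disjoint outside $x$. So a hypothesis that is not dense is rich for at most $\beta^2q^2/(\beta q-1)\le2\beta q$ of them. We can therefore fix $\ell$ with
$$\Pr[E\text{ holds and }\mathcal A(S)\text{ is rich but not dense}]\le2\beta+0.01\le0.03 .$$

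Now let $\mathcal L$ be any list of $L$ hypotheses. A dense hypothesis has loss at least $\beta^2/4$, so some dense member of $\mathcal L$ is consistent with probability at most $0.01$. Given $E$, the probability that some non-rich member is positive on $x$ is at most $L\beta=0.01$. Altogether,
$$\Pr[\mathcal A(S)\in\mathcal L]\le1-1/e+0.03+0.01+0.01<0.7 .\qquad∎$$

## 8 Conclusion

The optimal global stability of consistent learners is $2^{-\Theta(d)}$ in the worst case over classes of Littlestone dimension $d$. We leave the following questions open.

1. **The Base of the Exponent.** We made no attempt to optimize $C$, and the value from our proof is large. Can a consistent learner always achieve stability $2^{-d}$, as any ERM does for a class of size $2^d$?

2. **Small VC Dimension.** For a class of VC dimension $v$, Theorems 1 and 2 place the optimal stability between $2^{-O(d)}$ and $2^{-\Omega(v)}$. Is stability $(2d/v)^{-O(v)}$ always possible?

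3. **Efficient Enumeration.** Our ranks come from a supremum over all splitting trees, and the order is not constructive. For which classes can a consistent and stable learner be implemented efficiently, given an efficient online learner?
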